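# Limits of Robust Abstracted Reduction: Environment Order versus Subsystem Order for Passive One-Ports

Claude

*Autonomous unpublished manuscript*

**Abstract—** Robust abstracted reduction certifies a reduced subsystem model through two norm-bounded error budgets, one for the abstraction of its environment and one for the reduction itself. This paper bounds the orders that such budgets can certify, for any reduction method and any weights. We consider strictly passive systems with a scalar interface and budgets that hold at all frequencies. First, we construct interconnections in which a static subsystem model meets the specification, yet every certifiable pair of models retains all states of the environment or all states of the subsystem. The passivity margin is fixed, but the low-frequency tolerance is at least exponentially small in the subsystem order. Second, we show that the stability guarantee alone can force the retained fractions of the two models to sum to almost one, when the environment is much larger than the subsystem and the passivity margin is small. Third, we prove a matching upper bound. If accuracy is required only in a band with few subsystem modes, and neither the tolerance nor the margin is too small, safe budgets attain every point of this trade-off up to lower-order terms.

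**Index Terms—** Model Reduction, Interconnected Systems, Error Budgets, Passivity, Lower Bounds

## I. Introduction

Models of large machines and networks are assembled from subsystem models, which are preferably reduced one at a time. Which dynamics of a subsystem matter depends on the rest of the assembly, called its environment. Structure-preserving methods account for this by operating on the coupled model [2], [3], which is costly when the environment is large.

Poort, Janssen, Besselink, Fey and van de Wouw [1] propose to replace the environment by a low-order abstraction during the reduction. Their robust version, which builds on the open-loop error budgets of [4], assigns one budget to the abstraction and one to the reduction. If both are respected, the coupled model is stable and meets a prescribed specification. Related budgets have since been developed for several subsystems [5] and for power grids [6].

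The guarantee has a price. In the case study of [1], the certified orders are 184 for the environment and 63 for the subsystem, whereas orders 20 and 8 already meet the specification. The authors trace this gap to the reduction methods and suggest that better ones could narrow it. The budget conditions in these works are sufficient conditions, and we know of no earlier lower bound on the pairs of orders that they can certify.

As a first contribution, we show that the worst-case gap is total. For all orders $n_E,n_\Sigma$, there is a passive interconnection in which a static model suffices, but certifiable orders must satisfy
$$r_E\ge n_E\quad\text{or}\quad r_\Sigma\ge n_\Sigma .$$
The interface is scalar and the passivity margin is fixed, but the low-frequency tolerance is very small. The older open-loop budgets do accept the static model in this example.

As a second contribution, we determine the price of the stability guarantee alone. For scalar passive interconnections with a large environment and a small margin, the worst-case boundary of the certifiable orders is asymptotically
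$$\frac{r_E}{n_E}+\frac{r_\Sigma}{n_\Sigma}=1 .$$
Removing 80% of the environment can thus force one to keep nearly 80% of the subsystem. The matching upper bound divides the frequency axis between the two models. It extends to band-limited accuracy specifications, and it shows that among these the first example needs its small tolerance.

The lower bounds count level crossings of rational functions, in the spirit of [7]. The upper bound combines known tools: Nevanlinna–Pick interpolation [8], Newman's products [9], rank-one updates of matrix functions [10], balanced truncation [11], and the smallest-ball argument for geometric separators [12]. Bounding singular values by rational functions and low-rank corrections is an idea also used in [13].

Section II defines the problem, and Section III reduces it to a pointwise inequality. Section IV contains the lower bounds and Section V the upper bound. Section VI concludes.

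*Notation:* $\mathcal{RH}_\infty$ is the set of proper, stable, real rational functions, and $\|\cdot\|$ is their $\mathcal H_\infty$-norm. Order means McMillan degree. Frequencies range over $\mathbb R\cup\{\infty\}$, and the argument $i\omega$ is often omitted. The letter $C$ and the $O(\cdot)$ notation involve only absolute constants.

## II. Problem setting

### A. Interconnected system representation

A scalar subsystem $\Sigma$ of order $n_\Sigma\ge1$ is connected to a stable $2\times2$ environment $E$ of order $n_E\ge1$. With $Z:=-E_{22}$ and $N:=n_E+n_\Sigma$, the coupled model is
$$\mathcal F_l(E,\Sigma)=E_{11}+E_{12}ME_{21},\qquad M:=\frac{\Sigma}{1+Z\Sigma}.$$
One may think of $\Sigma$ as a mechanical admittance and of $Z$ as the impedance attached to it.

**Definition 1.** For $\kappa>1$, let $\mathcal P_\kappa$ consist of the scalar $f\in\mathcal{RH}_\infty$ that map the closed right half-plane into the disc with diameter $[1/\kappa,\kappa]$.

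This disc is invariant under inversion. It is the image of the closed unit disc under
$$\Phi_\kappa(\zeta):=\frac{1+\rho\zeta}{1-\rho\zeta},\qquad \rho:=\frac{\kappa-1}{\kappa+1}.$$

**Assumption 1.** $\Sigma,Z\in\mathcal P_\kappa$.

Both models are then strictly passive with margin $1/\kappa$. The loop is internally stable, and $\|M\|\le\kappa/2$.

A reduced model $\hat\Sigma$ of order $r_\Sigma$ gives $M_r:=\hat\Sigma/(1+Z\hat\Sigma)$. We absorb $E_{12}E_{21}$ and the performance weights of [1] into one function $w\in\mathcal{RH}_\infty$. The specification becomes
$$M_r\in\mathcal{RH}_\infty,\qquad \|w(M_r-M)\|<1. \tag{1}$$

### B. Error budgets

Let $\hat E$ be an abstraction of order $r_E$, and put $\hat Z:=-\hat E_{22}$. The two errors budgeted in [1] are
$$\Lambda:=Z-\hat Z,\qquad F:=\frac{\hat\Sigma}{1+\hat Z\hat\Sigma}-\frac{\Sigma}{1+\hat Z\Sigma}.$$
The other entries of $\hat E$ are unconstrained, so we identify $\hat E$ with $\hat Z$. Introduce
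$$a:=1/\Sigma,\qquad d:=1/\hat\Sigma-a,\qquad X:=a+Z,\qquad x:=a+\hat Z. \tag{2}$$
Then $M=1/X$, $M_r=1/(X+d)$, $\Lambda=X-x$ and $F=1/(x+d)-1/x$. Substitution gives
$$M_r-M=\frac{F(1-M\Lambda)^2}{1+\Lambda F(1-M\Lambda)}. \tag{3}$$

**Definition 2.** Budgets $\alpha,\beta\ge0$ are *safe* at $\omega$ if the following holds for all complex $\lambda_E,\lambda_F$ with $|\lambda_E|\le\alpha$ and $|\lambda_F|\le\beta$. After substituting them for $\Lambda,F$ in (3), the denominator is nonzero and the product of (3) with $w$ has modulus below one.

The pair $(\hat Z,\hat\Sigma)$ is *certifiable* if $\Lambda,F\in\mathcal{RH}_\infty$ and there are safe budgets $\alpha\ge|\Lambda|$, $\beta\ge|F|$ at every frequency.

### C. Problem statement

We ask which orders $(r_E,r_\Sigma)$ admit a certifiable pair. The budgets may depend arbitrarily on frequency and may be chosen after the models. The models need not be passive, and they may come from any method and any augmentation. A lower bound therefore applies to every implementation of [1, Algorithm 2].

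## III. Error analysis

**Lemma 1.** A pair with $\Lambda,F\in\mathcal{RH}_\infty$ is certifiable if and only if, at every frequency,
$$|F|\,(1+|M\Lambda|)\,\big(|\Lambda|+|w|(1+|M\Lambda|)\big)<1. \tag{4}$$
A certifiable pair satisfies (1).

*Proof.* Put $K=1+|M|\alpha$. The denominator in Definition 2 has modulus at least $1-\alpha\beta K$, and the weighted numerator has modulus at most $|w|\beta K^2$. The budgets are therefore safe if $\beta K(\alpha+|w|K)<1$.

Conversely, choose $|\lambda_E|=\alpha$ with $1-M\lambda_E=K$, and choose the phase of $\lambda_F$ so that $\lambda_E\lambda_F\le0$. If the inequality fails, some $|\lambda_F|\le\beta$ makes the denominator zero or the weighted error equal to one.

The inequality is monotone in $\alpha$ and $\beta$, which gives (4). The last claim follows from (3) and the small-gain theorem. ∎

**Remark 1.** The test of [1, Theorem 2] implies the non-strict form of (4). To see this, negate the first block column of the nominal matrix in [1, Theorem 1]. This sign is needed for $F=0$ to give zero error. With $k=1-M\lambda_E$, the determinant of the robust performance loop is then $1+\lambda_Fk(\lambda_E-\delta wk)$, where $\delta$ is the performance block. The test excludes zeros of this determinant on the open polydisc.

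The matrix as printed gives the same implication. For $M\lambda_E=t\in[0,1/2)$, it produces the factor $(1-t)/(1-2t)\ge1+t$ in place of $1+t$, and it is singular at $t=1/2$. Our lower bounds use only the non-strict form of (4).

The next lemma says that wherever $\hat\Sigma$ is inaccurate, the abstraction must follow the dips and peaks of $|X|$.

**Lemma 2.** At every frequency, a certifiable pair satisfies:

1. if $|d|>3|X|$, then $|x|<3|X|$;
2. $|x|\ge\min\{|X|/4,\ \sqrt{|d||X|}\}$.

The value $d=\infty$ is allowed.

*Proof.* Assume $d\neq0$, since both claims are otherwise trivial. Dropping $w$ from (4) and substituting (2) yields
$$|x-X|\,(|X|+|x-X|)\le|x||X|+\frac{|x|^2|X|}{|d|}.$$
If $|x|\ge3|X|$, the left side is at least $\frac23|x|^2$, and $|x||X|\le\frac13|x|^2$. Hence $|d|\le3|X|$.

If $|x|\le|X|/4$, the left side is at least $\frac{21}{16}|X|^2$, and $|x||X|\le\frac14|X|^2$. Hence $|x|^2\ge|d||X|$. ∎

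## IV. Lower bounds on certifiable orders

Both examples use $E=\left[\begin{smallmatrix}0&1\\1&-Z\end{smallmatrix}\right]$, so the coupled model is $M$ itself. We put
$$z:=\frac{1-s}{1+s},$$
and parametrize the frequency axis by $z=e^{i\varphi}$, so that $\omega=-\tan(\varphi/2)$.

If a rational function has order $r$, its modulus either is constant on the axis or takes each positive value at most $2r$ times. Indeed, clearing denominators gives a trigonometric polynomial of degree at most $r$.

### A. An example in which one model must be kept entirely

We compare with the open-loop budgets of [4], which bound $\hat\Sigma-\Sigma$ directly. With $S:=1/(1+Z\Sigma)$, we have
$$M_r-M=\frac{S^2(\hat\Sigma-\Sigma)}{1+ZS(\hat\Sigma-\Sigma)}.$$
A stable $\hat\Sigma$ therefore lies in a safe open-loop budget if, at every frequency,
$$|\hat\Sigma-\Sigma|\,\big(|ZS|+|w||S|^2\big)<1. \tag{5}$$

**Theorem 1.** Let $n_E,n_\Sigma\ge1$ and $1\le k\le n_\Sigma$. There exist $Z,\Sigma\in\mathcal P_{10}$ of orders $n_E,n_\Sigma$ and a bistable, biproper weight $w$ with
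$$\log\|w\|\le C\,n_\Sigma^2\log N/k$$
such that:

1. the static model $\hat\Sigma=1$ satisfies (1) and (5), and $(Z,1)$ is certifiable;
2. every certifiable pair has $r_E\ge n_E$ or $r_\Sigma>n_\Sigma-k$.

*Proof.* Write $n=n_\Sigma$ and $q=n_E$, and let $c>0$ be a sufficiently small absolute constant. Define
$$R=\frac{2q}{c},\qquad \mu=\frac{c}{nR},\qquad \xi=\frac{\mu}{4n^2},\qquad \varepsilon^k=10^{-6}c\Big(\frac{\xi}{128R^3}\Big)^n .$$
With $h=(s/(s+\mu))^n$, take
$$Z=\Phi_{10}(z^q),\qquad a=1-0.9h,\qquad w=10^{-3}\Big(\frac{s+\xi}{s+\varepsilon}\Big)^n. \tag{6}$$
Then $Z$ and $\Sigma=1/a$ lie in $\mathcal P_{10}$ and have the stated orders. Since $\varepsilon<\xi<\mu$, we have $|wh|\le10^{-3}$ and $\|w\|\le\varepsilon^{-n}$. The latter gives the bound on $\log\|w\|$. We also note that
$$|a-0.1|\le n\mu/|\omega|\le c\quad\text{for }|\omega|\ge1/R. \tag{7}$$

*The static model.* Put $M_0=1/(1+Z)$. Since $|1+Z|\ge1.1$ and $|X|\ge0.2$,
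$$|w(M_0-M)|=\frac{0.9|wh|}{|1+Z||X|}\le0.005 .$$
This proves (1), and it proves (4) for $\hat Z=Z$.

For $\hat\Sigma=1$, the left side of (5) equals
$$0.9\,|h|\frac{|Z|}{|X|}+0.9\,|wh|\frac{|a|}{|X|^2}.$$
The second term is below $0.05$. If $|\omega|\le1/R$, then $Z=10+O(c)$ and $|X|\ge\operatorname{Re}Z$. Otherwise, (7) gives $|X|\ge|Z|-c$. In both cases $|Z|/|X|\le1+O(c)$, so (5) holds.

*Low-order models are almost static.* Consider a certifiable pair with $r:=r_\Sigma\le n-k$. By (3) and (4), $|w(M_r-M)|\le1$. On $[0,\varepsilon]$ we have $|w|\ge10^{-3}(\xi/2\varepsilon)^n$, so
$$|M_r-M_0|\le2000\,(2\varepsilon/\xi)^n\le1/22 .$$
Since $|M_0|\ge1/11$, the order-$r$ function $D:=1/\hat\Sigma-1=1/M_r-1/M_0$ satisfies
$$|D|\le10^6(2\varepsilon/\xi)^n\quad\text{on }[0,\varepsilon]. \tag{8}$$

For $j=0,\dots,2q-1$, let $I_j$ be the frequency interval corresponding to
$$(j\pi+c)/q\le\varphi\le(j\pi+2c)/q .$$
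It lies in $\{1/R\le|\omega|\le R\}$ and has length at least $1/R$.

We use Chebyshev's growth inequality [14]. If a polynomial $P$ has degree at most $r$ and $I\subset[-R,R]$ is an interval of length $\ell$, then
$$\max_{[-R,R]}|P|\le(8R/\ell)^r\max_I|P| .$$
Write $D(i\omega)=P(\omega)/Q(\omega)$, and let $\omega_j$ maximize $|Q|$ on $I_j$. Apply the inequality to $P$ on $[0,\varepsilon]$ and to $Q$ on $I_j$. Together with (8), this gives
$$|D(i\omega_j)|\le10^6\Big(\frac{2\varepsilon}{\xi}\Big)^n\Big(\frac{64R^3}{\varepsilon}\Big)^{n-k}\le10^6\varepsilon^k\Big(\frac{128R^3}{\xi}\Big)^n=c .$$
By (7), $d=0.9+O(c)$ at every $\omega_j$.

*The abstraction must oscillate.* For odd $j$, we have $X=0.2+O(c)$ at $\omega_j$. The first part of Lemma 2 gives $|x|\le0.6+O(c)$, and hence $|\hat Z|<1$.

For even $j$, we have $X=10.1+O(c)$. The second part gives $|x|\ge2.5$, and hence $|\hat Z|>1$.

Thus $|\hat Z|$ crosses the level one at least $2q$ times around the circle. It follows that $r_E\ge q$. ∎

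**Remark 2.** For $k=1$, Theorem 1 identifies the certifiable orders exactly, because $(Z,1)$ and $(0,\Sigma)$ are both certifiable. Certifying the removal of a single subsystem state then requires the full environment. In [1, Section IV-A], budgets on the coupled error are expected to be less conservative than open-loop budgets. The example shows that this can fail as soon as one environment state is removed.

### B. The trade-off imposed by the stability guarantee

If $\|w\|\le1/\kappa$, every $\hat\Sigma\in\mathcal P_\kappa$ satisfies (1), including the static ones. Indeed, $M$ and $M_r$ both lie in the disc with diameter $[0,\kappa/2]$. The next bound holds even in this case.

**Theorem 2.** Let $Z=\Phi_\kappa(z^{n_E})$ and $\Sigma=1/\Phi_\kappa(z^{n_\Sigma})$. For every weight $w$, every certifiable pair satisfies
$$\frac{r_E}{n_E}+\frac{r_\Sigma}{n_\Sigma}\ge1-30\kappa^{-1/3}-11\frac{n_\Sigma}{n_E}. \tag{9}$$

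*Proof.* Write $p=n_\Sigma$ and $q=n_E$. Put $\delta=1-\rho=2/(\kappa+1)$ and $\eta=(200\delta)^{1/3}$, so that $4\eta\le30\kappa^{-1/3}$. We may assume $\eta\le1/4$ and $r_\Sigma\le p$, since (9) is otherwise trivial. Define
$$\sigma=\frac{1-\Sigma}{1+\Sigma}=\rho z^p,\qquad \hat\sigma=\frac{1-\hat\Sigma}{1+\hat\Sigma},\qquad T=\{\varphi:|\hat\sigma-\sigma|<\eta\}.$$

*The set on which $\hat\Sigma$ is accurate.* The function $\hat\sigma-\sigma$ has order at most $2p$, so $T$ consists of at most $4p$ arcs. On each arc $I$, we have $|\arg(\hat\sigma/\sigma)|\le2\eta$. The variation of $\arg\hat\sigma$ on $I$ is therefore at least $p|I|-4\eta$.

On the other hand, $\hat\sigma$ is a product of $r_\Sigma$ Möbius maps and a constant. Each map sends the unit circle to a circle or a line, along which the argument varies by at most $2\pi$. Hence
$$p|T|\le2\pi r_\Sigma+16\eta p .$$

Remove from the circle both $T$ and the $p$ arcs on which $|1-z^p|<\eta$. The latter have total length at most $\pi\eta$. The remaining set $G$ consists of at most $5p$ closed arcs, and
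$$\frac{|G|}{2\pi}\ge1-\frac{r_\Sigma}{p}-4\eta. \tag{10}$$
On $G$, we have $|1-\sigma|\ge\eta/2$ and
$$|d|=\frac{2|\hat\sigma-\sigma|}{|1-\hat\sigma||1-\sigma|}\ge\frac{\eta}{\eta+2}\ge\frac{\eta}{3}.$$

*Oscillation on $G$.* At a point of $G$ with $z^{p+q}=1$, we have $Z=\bar a$. Thus
$$|X|=\frac{2(1-\rho^2)}{|1-\sigma|^2}\le\frac{16\delta}{\eta^2}=0.08\,\eta .$$
The first part of Lemma 2 gives $|x|<1$ there.

At a point of $G$ with $z^q=1$, we have $Z=\kappa$ and $|X|\ge\kappa$. The second part gives
$$|x|\ge\min\{\kappa/4,\sqrt{\eta\kappa/3}\}>1 .$$

The points with $z^q=1$ divide the circle into $q$ periods. At least $q|G|/2\pi-10p$ of these lie entirely in $G$. Each has a point with $z^{p+q}=1$ in its interior, so $|x|$ crosses the level one at least twice in it. As $x$ has order at most $r_E+p$,
$$r_E+p\ge q|G|/2\pi-10p .$$
Combining this with (10) proves (9). ∎

## V. Attaining the trade-off

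Condition (4) is easy to meet at a frequency where one of the two models is very accurate. We therefore divide the axis between them. The difficulty is to do so with stable, passive models, while each model pays only for the modes in its own part.

### A. Passive models that are accurate on part of the axis

**Definition 3.** Let $f\in\mathcal{RH}_\infty$ be scalar, with monic denominator $\pi_f$ of degree $n$. Its *modal frequencies* are the real $\omega$ for which $\pi_f(s)+(-1)^n\pi_f(-s)$ vanishes at $s=i\omega$.

For a single damped mode, these are the two undamped natural frequencies. In general, take a minimal realization
$$f=f(\infty)+c(sI-A)^{-1}b,\qquad A+A^\top+bb^\top=0 .$$
The matrix $J:=A+bb^\top/2$ is skew-symmetric. A determinant is affine in a rank-one term, so the polynomial in Definition 3 equals $2\det(sI-J)$. Since $(J,b)$ is controllable, there are exactly $n$ distinct modal frequencies.

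**Lemma 3.** Let $f\in\mathcal P_\kappa$ have order $n$. Let $\theta$ be an even, real rational function of order at most $D$, with $0\le\theta\le1$ on the axis. Suppose that $\theta\le\tau$ at all but $k$ modal frequencies of $f$. Then some $\hat f\in\mathcal{RH}_\infty$ of order at most $k+4D$ satisfies
$$\operatorname{Re}\hat f\ge1/\kappa-\varepsilon_0,\qquad |\hat f-f|\le\kappa(1-\theta)+\varepsilon_0$$
on the axis, where $\varepsilon_0:=2(n+2D)\kappa\tau$.

*Proof.* The function $\theta$ has at most $D/2$ poles in the right half-plane. The Schur algorithm [8] gives a rational function of order at most $D/2$ that interpolates $f$ at these poles, with multiplicity, and takes values in the same disc. Averaging it with its reflection in the real axis gives an interpolant $f_0\in\mathcal P_\kappa$ of order at most $D$. Consequently,
$$\tilde f:=\theta f+(1-\theta)f_0$$
is stable and has order at most $n+2D$. On the axis it is a convex combination of $f$ and $f_0$. Thus $\operatorname{Re}\tilde f\ge1/\kappa$ and $|\tilde f-f|\le\kappa(1-\theta)$.

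Let $\Gamma(g)$ be the Hankel operator of the stable part of $g$. It is linear in $g$, its norm is at most $\sup|g(i\omega)|$, and its rank is at most the order of $g$.

In the above realization, $\Gamma(f)=\mathcal O\mathcal C$, where $\mathcal O$ and $\mathcal C$ are the observability and reachability operators. Since $\mathcal C\mathcal C^*=I$, we have $\|\mathcal O\|\le\kappa$.

Suppose first that the poles of $\theta$ are simple and are not eigenvalues of $A$. Then $\theta f-c(sI-A)^{-1}\theta(A)b$ has order at most $D$. Hence $\Gamma(\theta f)$ differs from $\mathcal O\theta(A)\mathcal C$ by an operator of rank at most $D$.

Next, $\theta(A)-\theta(J)$ has rank at most $D$, since each partial fraction contributes a resolvent difference of rank one (see also [10]). The matrix $\theta(J)$ is normal, and its eigenvalues are the values of $\theta$ at the modal frequencies.

It follows that singular value number $k+2D+1$ of $\Gamma(\theta f)$ is at most $\kappa$ times the $(k+1)$-st largest modulus of these values. By perturbing the poles, this inequality extends to every $\theta$ in the lemma.

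The operator $\Gamma((1-\theta)f_0)$ has rank at most $2D$. So at most $k+4D$ Hankel singular values of $\tilde f$ exceed $\kappa\tau$. Truncate all the others in a balanced realization. The result $\hat f$ is stable, and its error is at most twice the sum of the discarded values [11]. Thus $\|\hat f-\tilde f\|\le\varepsilon_0$. ∎

We also need inexpensive cutoffs in the variable $y=\omega^2$.

**Lemma 4.** Let $Y\subset\mathbb R$ have at most $N$ points, let $I$ be a compact interval of positive length, and let $0<\tau'<1/2$. There are a closed interval $I'$ and a real rational function $\psi$ with the following properties:

1. $I'$ lies between $I$ and its concentric double;
2. $\psi$ has order $O(\log N\log(1/\tau'))$, and $0\le\psi\le1$ on $\mathbb R$;
3. $\psi\ge1-\tau'$ on $I'$, and $\psi\le\tau'$ on $Y\setminus I'$.

*Proof.* Let $I$ have center $y_0$ and half-length $b$, and put $u=|y-y_0|$. Some interval $(b_1,b_2)\subset(b,2b)$ of length at least $b/(N+1)$ contains no value of $u$ taken on $Y$. Set
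$$I'=\{u\le b_1\},\qquad \bar b=\frac{b_1+b_2}{2},\qquad v=\frac{u^2-\bar b^2}{u^2+\bar b^2}.$$
Then $v$ is rational in $y$ and $|v|\le1$. Moreover, $v\le-v_0$ on $I'$ and $v\ge v_0$ on $Y\setminus I'$, where $v_0=1/(8(N+1))$.

Following Newman [9], let
$$P(v)=\prod_{j=0}^{\lceil\log_2(1/v_0)\rceil}(v+2^{-j}).$$
For $v\in[v_0,1]$, every factor of $P(-v)/P(v)$ has modulus at most one, and some factor has modulus at most $1/3$. Hence
$$\psi=\frac{P(-v)^{2l}}{P(-v)^{2l}+P(v)^{2l}},\qquad l=\lceil\log_9(1/\tau')\rceil,$$
has the required properties. ∎

### B. The frequency-splitting algorithm

**Algorithm 1.** *Frequency splitting*

**Input:** $\Sigma,Z\in\mathcal P_\kappa$, a band edge $\omega_b>0$, a fraction $t\in[0,1]$, an integer $m\ge3$, and $\tau\in(0,1/2)$.

**Output:** An abstraction $\hat Z$ and a reduced model $\hat\Sigma$.

1. **Clustering.** List the squared modal frequencies of $\Sigma$ and $Z$, with multiplicity. Call them $\Sigma$-points and $Z$-points. Clusters are removed from this list one at a time. Given an interval $I$, apply Lemma 4 to the remaining points with $\tau'=\tau^2/(n_\Sigma+2)$. The points in $I'$ form the next cluster $j$, with cutoff $\psi_j$.
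   - For cluster $0$, use $I=[-\omega_b^2,\omega_b^2]$.
   - Afterwards, use a shortest interval containing at least $m$ remaining $\Sigma$-points.
   - When fewer than $m$ of these remain, put all remaining points in a last cluster, with $\psi_j=1$.

2. **Allocation.** Let cluster $j\ge1$ contain $e_j$ $Z$-points and $s_j$ $\Sigma$-points. Find an optimal vertex of
$$\min\ \sum_{j\ge1}(1-t_j)s_j\quad\text{subject to}\quad\sum_{j\ge1} t_je_j\le tn_E,\quad 0\le t_j\le1 .$$
Give cluster $j\ge1$ the label $\ell_j=0$ if $t_j=1$, and $\ell_j=1$ otherwise. Set $\ell_0=1$.

3. **Cutoffs.** With $y=-s^2$, define
$$g=\sum_j\ell_j\psi_j\prod_{i<j}(1-\psi_i),\qquad \theta_\Sigma=\frac{g}{g+\tau(1-g)},\qquad \theta_E=\frac{1-g}{1-g+\tau g}.$$

4. **Reduction.** Apply Lemma 3 to $(\Sigma,\theta_\Sigma)$ and to $(Z,\theta_E)$.

**Theorem 3.** Let Assumption 1 hold. Suppose that, for some $\gamma\in(0,1]$ and $\omega_b>0$,
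$$\|w\|\le1/\gamma,\qquad |w(i\omega)|\le1/(4\kappa)\quad\text{for }|\omega|\ge\omega_b. \tag{11}$$
Let $\Sigma$ have $\nu$ modal frequencies in $[-2\omega_b,2\omega_b]$, and put
$$H=\log N\cdot\log(\kappa N/\gamma),\qquad \Delta=\sqrt{n_\Sigma H}+H .$$
For every $t\in[0,1]$, there is a certifiable pair of strictly passive models with
$$r_E\le tn_E+C\Delta,\qquad r_\Sigma\le(1-t)n_\Sigma+\nu+C\Delta. \tag{12}$$

*Proof.* Run Algorithm 1 with $m=\lceil\sqrt{n_\Sigma H}\rceil+2$ and $\tau=(\gamma/(\kappa N))^{C_0}$, where $C_0$ is a large absolute constant.

*Clusters.* Each $\Sigma$-point has multiplicity at most two, so the shortest intervals in step 1 have positive length. The double of such an interval is covered by four intervals of half its length. Each of these contains fewer than $m$ remaining $\Sigma$-points.

Every cluster $j\ge1$ therefore contains at most $4m$ $\Sigma$-points, and cluster $0$ contains at most $\nu$. There are at most $n_\Sigma/m+2$ clusters. By Lemma 4, the functions $g$, $\theta_\Sigma$ and $\theta_E$ have order at most
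$$D\le C(n_\Sigma/m+2)H\le C\Delta .$$

*Orders.* The choice $t_j\equiv t$ is feasible in step 2 and has value at most $(1-t)n_\Sigma$. A vertex has at most one fractional coordinate. Hence the clusters labelled $0$ contain at most $tn_E$ $Z$-points. Those labelled $1$ contain at most $(1-t)n_\Sigma+\nu+4m$ $\Sigma$-points.

The coefficients $\psi_j\prod_{i<j}(1-\psi_i)$ are nonnegative and sum to one. At a point of cluster $j$, the $j$-th coefficient is at least $1-\tau^2$, so $|g-\ell_j|\le\tau^2$. Thus $\theta_\Sigma\le\tau$ on clusters labelled $0$, and $\theta_E\le\tau$ on clusters labelled $1$. Lemma 3 now gives (12).

*Accuracy.* Where $g\ge1/2$, we have $1-\theta_\Sigma\le\tau$. Where $g<1/2$, we have $1-\theta_E\le\tau$. The first case includes the band $|\omega|\le\omega_b$, because $\ell_0=1$.

Put $\varepsilon_1=\kappa\tau(1+2N+4D)$. Since $D$ grows only logarithmically in $1/\tau$, taking $C_0$ large makes $\varepsilon_1\kappa^8/\gamma$ smaller than any prescribed absolute constant.

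By Lemma 3, both $\hat Z$ and $\hat\Sigma$ have real part at least $1/(2\kappa)$. Therefore $\Lambda,F\in\mathcal{RH}_\infty$, with
$$|x|\ge1/\kappa,\qquad |x+d|\ge1/(2\kappa).$$
It follows that
$$|\Lambda|\le2\kappa,\qquad |F|\le3\kappa,\qquad |F|\le4\kappa^4|\hat\Sigma-\Sigma| .$$

*Certification.* If $g\ge1/2$, then $|\hat\Sigma-\Sigma|\le\varepsilon_1$. The left side of (4) is at most $C\kappa^8\varepsilon_1/\gamma<1$.

If $g<1/2$, then $|\Lambda|\le\varepsilon_1$ and $|w|\le1/(4\kappa)$. The left side of (4) is at most
$$3\kappa(1+\kappa\varepsilon_1)\Big(\varepsilon_1+\frac{1+\kappa\varepsilon_1}{4\kappa}\Big),$$
which is below $0.8$ once $\kappa\varepsilon_1\le0.01$. Lemma 1 completes the proof. ∎

### C. Sharpness and scope

**Corollary 1.** Let $n_\Sigma$, $n_E/n_\Sigma$ and $\kappa$ tend to infinity, with $\log N\log(\kappa N)=o(n_\Sigma)$. Consider interconnections that satisfy Assumption 1 and $\|w\|\le1/(4\kappa)$. Fix $u,v\in[0,1]$.

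1. If $u+v>1$, then eventually every such interconnection has a certifiable pair with $r_E\le un_E$ and $r_\Sigma\le vn_\Sigma$.
2. If $u+v<1$, then eventually some such interconnection has none.

*Proof.* For the first claim, apply Theorem 3 with $1-v<t<u$, with $\gamma=1$, and with $\omega_b$ so small that $\nu\le1$. The second claim follows from Theorem 2. ∎

**Remark 3.** The small tolerance in Theorem 1 cannot be avoided among specifications of the form (11) with $\nu=o(n_\Sigma)$.

Example (6) is of this form, with $\omega_b=\xi\sqrt n$ and $\nu\le1$. Indeed, $|w|\le10^{-3}e^{1/2}$ beyond $\omega_b$. On $|\omega|\le2\omega_b$, the phase of $(\mu+i\omega)^n$ stays within $1/2$, and the polynomial $(s+\mu)^n+(s-\mu)^n-1.8s^n$ can vanish only at zero.

With $k=\lceil n_\Sigma/10\rceil$, the example forces $r_E\ge n_E$ or $r_\Sigma\ge0.9n_\Sigma$, and it has $\log(1/\gamma)=O(n_\Sigma\log N)$. By Theorem 3 with $t=1/2$, this conclusion is impossible when $n_E\ge n_\Sigma$ and $H=o(n_\Sigma)$. For $\log^2N=o(n_\Sigma)$, the required exponent $\log(1/\gamma)$ is thus determined up to a factor $O(\log^2N)$.

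**Remark 4.** The lower bounds need budgets on the whole axis, as does the stability guarantee of [1]. They do not apply to a finite frequency grid or to the uncertified Algorithm 1 of [1].

Theorem 3 concerns the safe budgets of Definition 2. These can be taken bistable and rational, as spectral factors of $|\Lambda|^2+\epsilon$ and $|F|^2+\epsilon$ for small $\epsilon>0$. We do not claim that a matrix inequality with constant scalings accepts them, or that Algorithm 1 above is cheaper than direct reduction.

## VI. Conclusion

The conservatism of robust abstracted reduction cannot always be removed by better reduction methods or better weights. For passive systems with a scalar interface, a tight low-frequency specification can force the certificate to keep the whole environment or the whole subsystem, although a static model suffices. When only stability is at stake, and in the regime of Corollary 1, the two retained fractions must sum to one in the worst case, and frequency splitting attains this bound.

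Both obstructions arise because the two errors are bounded independently and without phase information. A certificate that avoids them must use more information, such as passivity of the reduced model. The corresponding upper bound for multivariable interfaces remains open.
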